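# Mutual Information of Widening Neural Network Initialisations: When the Gaussian Lower Bound Gives the Exact Threshold

Claude

*Autonomous unpublished manuscript*

A Preprint

**Abstract**

The mutual information between the input of a noisy random network and a hidden layer is bounded below by a Gaussian log-determinant, which Ughi and Tanner studied with random matrix theory. Here we ask whether this bound correctly decides if information reaches infinite depth. We consider bias-free tanh networks with Gaussian weights and a Gaussian input at the stationary variance. The width grows by a factor $\alpha$ per layer and tends to infinity before the depth does. The Gaussian bound then survives exactly above a Kesten–Stigum threshold $\alpha_{\mathcal G}$.

When the stationary variance is at most $1/3$, we prove that $\alpha_{\mathcal G}$ is also the threshold of the true mutual information in the ordered phase and on the edge of chaos, and that this fails a short distance beyond the edge. For fixed $\sigma_w>1$ and noise $\sigma_n\to0$, the infimum of the growth factors that preserve information is $1+(\kappa+o(1))/\log(1/\sigma_n)$, where $\kappa$ is an explicit integral of the Lyapunov spectrum, while $\alpha_{\mathcal G}$ stays bounded away from $1$.

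**Keywords** Neural Network Initialisation, Mutual Information, Edge of Chaos, Kesten–Stigum Threshold

## 1 Introduction

Signal propagation in random networks was described geometrically in [17, 18], and in terms of mutual information in [22, 24]. The bias-free tanh model of the latter works is

$$\mathbf h^{(1)}=\mathbf W^{(1)}\mathbf x+\mathbf n^{(1)},\qquad \mathbf h^{(k)}=\mathbf W^{(k)}\tanh(\mathbf h^{(k-1)})+\mathbf n^{(k)},\tag{1}$$

where $\mathbf h^{(k)}\in\mathbb R^{n_k}$, and $\mathbf x\sim\mathcal N(0,\sigma_x^2\mathbf I_{n_0})$, $\mathbf W^{(k)}_{ij}\sim\mathcal N(0,\sigma_w^2/n_{k-1})$ and $\mathbf n^{(k)}\sim\mathcal N(0,\sigma_n^2\mathbf I)$ are independent, with $\sigma_w,\sigma_n>0$.

Let $Z$ be standard normal. The stationary variance $q$ is the unique solution of $q=\sigma_w^2\mathbb E\tanh^2(\sqrt qZ)+\sigma_n^2$. Throughout, the input is normalised so that $\sigma_w^2\sigma_x^2+\sigma_n^2=q$. Put

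$$\chi_0=\sigma_w^2\big(\mathbb E\operatorname{sech}^2(\sqrt qZ)\big)^2,\qquad \chi_1=\sigma_w^2\,\mathbb E\operatorname{sech}^4(\sqrt qZ).$$

The network is ordered, on the edge of chaos, or chaotic according as $\chi_1<1$, $\chi_1=1$ or $\chi_1>1$.

Given the weights $\mathcal W$, let $\mathbf\Lambda_\ell$ be the covariance of $\mathbf h^{(\ell)}$ and $\mathbf\Sigma_\ell$ the cross-covariance of $\mathbf x$ and $\mathbf h^{(\ell)}$. The Gaussian lower bound of [22] is

$$I(\mathbf x;\mathbf h^{(\ell)}\mid\mathcal W)\ \ge\ I^{\mathcal G}=\frac12\,\mathbb E\log\frac{|\mathbf\Lambda_\ell|}{|\mathbf\Lambda_\ell-\sigma_x^{-2}\mathbf\Sigma_\ell^\top\mathbf\Sigma_\ell|}.\tag{2}$$

In [24] the two spectra in (2) were approximated, and at constant width the bound was observed to decay with depth. Since (2) involves only second moments, its decay need not mean that the information has been lost.

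To compare the two sides of (2), we ask how much width each needs in order not to decay. Let $n_k=\lfloor\alpha^kn\rfloor$ with $\alpha>1$, and define

$$i_\ell=\lim_{n\to\infty}\frac1nI(\mathbf x;\mathbf h^{(\ell)}\mid\mathcal W),\qquad i^{\mathcal G}_\ell=\lim_{n\to\infty}\frac1nI^{\mathcal G}.$$

These limits are shown below to exist. By data processing, $i_\ell$ decreases to a limit $i_\infty$. Set

$$\alpha_c=\inf\{\alpha>1: i_\infty>0\},\qquad \alpha_{\mathcal G}=1/\chi_0.$$

The closest earlier work is at fixed depth. A variational formula for the entropy of a layer was predicted in [14], and proved for one layer in [1], for two in [8], and for any fixed number in [4]. That formula is our starting point, and the task here is to control its optimisers as the depth diverges. The strong data processing bounds of [25, 10] cover all depths, but their contraction coefficients tend to one with the width. The expansion conditions of [6, 20] concern the inversion of ReLU networks without internal noise.

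The question is analogous to reconstruction on trees. There, the threshold for linear estimators found by Kesten and Stigum [12] is exact for some channels [3] and not for others [15]. Broadcasting one bit through layered random graphs of bounded in-degree was studied in [13]. To our knowledge, $\alpha_c$ has not previously been determined for (1) in any regime.

### 1.1 Outline and main contributions

Section 2 reduces both sides of (2) to a scalar recursion and shows that the Gaussian bound survives if and only if $\alpha>\alpha_{\mathcal G}$. Section 3 contains the three main results.

- **Theorem 3.3.** If $q\le1/3$ and $\chi_1\le1$, then $i_\infty=0$ for every $\alpha\le\alpha_{\mathcal G}$. In this range no refinement of (2) can lower the threshold.
- **Theorem 3.4.** If $q\le1/3$ and $\chi_1-1$ exceeds a sufficiently large multiple of $\sigma_n^2/q$, then $\alpha_c-1$ is an arbitrarily small fraction of $\alpha_{\mathcal G}-1$.
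- **Theorem 3.5.** For fixed $\sigma_w>1$ and $\sigma_n\to0$, $\alpha_c-1\sim\kappa/\log(1/\sigma_n)$ with an explicit $\kappa$.

Appendix A proves Theorem 3.5, and Appendices B and C prove the supporting statements.

## 2 Threshold of the Gaussian Lower Bound

After rescaling, the weights have variance $1/n_{k-1}$, the activation is $f(z)=\sigma_wq^{-1/2}\tanh(\sqrt qz)$, the noise has variance $\nu=\sigma_n^2/q$, and the input has variance $\rho=1-\nu=\mathbb Ef(Z)^2$. Note that $0<f'\le\sigma_w$. Write $\theta=1/\alpha$ and $\gamma=1-\theta$.

Let $w_j$ be the squared coefficients of $f$ in the orthonormal Hermite basis. They vanish for even $j$. The correlation map $C(m)=\sum_jw_jm^j$ satisfies

$$C(1)=\rho,\qquad C'(0)=\chi_0,\qquad C'(1)=\chi_1.$$

Put $\tau=\rho-\chi_0=\sum_{j\ge3}w_j>0$.

### 2.1 A scalar recursion

Let $V,G,Z,\zeta$ be independent standard normals. For $0\le m<1$ and $r\ge0$, set

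$$d=1-m,\qquad H=\sqrt mV+\sqrt dG,\qquad U=\sqrt rA+Z.$$

In the *tanh channel* $A=f(H)$, and in the *linear channel* $A=\sqrt{\chi_0}H+\sqrt\tau\zeta$. Define

$$J(m,r)=I(A;U\mid V),\quad P(m,r)=\mathbb E\big[\mathbb E[A|U,V]^2\big],\quad Q(m,r)=\tfrac1d\,\mathbb E\big[\mathbb E[G|U,V]^2\big].$$

**Lemma 2.1.** *In both channels, $2\partial_rJ=\rho-P\le1/r$ and $-2\partial_mJ=Q$. The functions $P,Q$ are continuous and nondecreasing in each argument. Moreover $Q$ is strictly increasing in $r$, with $Q(m,0)=0$ and $Q<1/d$. In the tanh channel,*

$$P(m,r)\le C(m)+\sigma_w^2\chi_1rd^2,\tag{3}$$

$$\tfrac r2\big(\rho-C(m)\big)-\tfrac14\sigma_w^2\chi_1r^2d^2\le J(m,r)\le\tfrac12\log(1+\chi_1rd).\tag{4}$$

*Proof.* See Section B.1. □

The last layer is represented by the conventions $J(m,\infty)=\frac12\log(d/\nu)$ and $Q(m,\infty)=1/d$. Let $\mathcal A$ be the set of concave functions on $[0,\infty)$ that vanish at $0$ and have slopes in $[0,\rho/2]$. For $a\in\mathcal A$ and $\beta\in[0,\infty]$, define

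$$\mathcal Ta(\beta)=\min_{0\le m\le\rho}\ \sup_{r\ge0}\Big\{J(m,\beta)+\theta\Big[a(r)-\tfrac r2(\rho-m)\Big]\Big\},\tag{5}$$

$$K(r,\beta)=\max_{0\le m\le\rho}\Big\{J(m,\beta)-\tfrac{\theta r}2(\rho-m)\Big\}\ \ge0.$$

A minimiser in (5) is called *optimal for* $(a,\beta)$, and $m_a(\beta)$ denotes the largest one. Put

$$S_a(\beta)=\alpha Q(m_a(\beta),\beta)\le\bar r:=\alpha/\nu.$$

**Lemma 2.2.** *Let $a\in\mathcal A$.*

1. *For every $r\ge0$, $\mathcal Ta(\beta)\le K(r,\beta)+\theta a(r)$. Equality holds if $r=\alpha Q(m,\beta)$ with $m$ optimal, and then $(\rho-m)/2$ is a supergradient of $a$ at $r$.*
2. *If $\beta<\beta'$ and $m,m'$ are optimal for $(a,\beta),(a,\beta')$, then $m\le m'$. In particular $S_a$ is nondecreasing.*
3. *If $a_j\to a$ pointwise in $\mathcal A$ and $\beta_j\to\beta<\infty$, then limits of optimal points for $(a_j,\beta_j)$ are optimal for $(a,\beta)$.*
4. *$\mathcal Ta\in\mathcal A$. If $(\rho-m')/2$ is a supergradient of $\mathcal Ta$ at $\beta<\infty$, then $m'\le P(m_a(\beta),\beta)$.*

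*Proof.* See Section B.2. □

**Proposition 2.3.** *Let $a_0(r)=\frac12\log(1+\rho r)$, $\bar a_0=0$, $a_k=\mathcal T^ka_0$ and $\bar a_k=\mathcal T^k\bar a_0$. Then $\alpha^\ell[a_\ell(\infty)-\bar a_\ell(\infty)]$ equals $i_\ell$ for the tanh channel and $i_\ell^{\mathcal G}$ for the linear channel.*

*Proof.* This is deduced from [4] in Sections B.3 and B.4. □

The *orbit* of $(a_k)$ is defined backwards from $r_\ell=\infty$ by $m_k=m_{a_{k-1}}(r_k)$ and $r_{k-1}=S_{a_{k-1}}(r_k)$. By parts 1 and 4 of Lemma 2.2,

$$r_{k-1}=\alpha Q(m_k,r_k),\qquad m_{k+1}\le P(m_k,r_k)\qquad(1\le k<\ell).\tag{6}$$

The orbit $(m'_k,r'_k)$ of $(\bar a_k)$ is defined in the same way and also satisfies (6). Part 1 gives

$$(a_k-\bar a_k)(r_k)\ge\theta\,(a_{k-1}-\bar a_{k-1})(r_{k-1}),$$

and the reverse inequality along $(r'_k)$. Therefore

$$\tfrac12\log(1+\rho r_0)\le\alpha^\ell[a_\ell(\infty)-\bar a_\ell(\infty)]\le\tfrac12\log(1+\rho r'_0).\tag{7}$$

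### 2.2 The Kesten–Stigum threshold

**Proposition 2.4.** *If $\alpha\chi_0>1$, then $i_\ell^{\mathcal G}\ge\frac12\log(\alpha\chi_0)$ for all $\ell$. If $\alpha\chi_0\le1$, then $i^{\mathcal G}_\ell\le[2(1-\chi_0)(\ell-1)]^{-1}$ for $\ell\ge2$.*

*Proof.* In the linear channel, $Q(m,r)=\chi_0r/(1+r(\rho-\chi_0m))$.

Suppose $\alpha\chi_0>1$ and let $r_*=(\alpha\chi_0-1)/\rho$. Then $r_{\ell-1}\ge\alpha>r_*$, and $r_k\ge r_*$ implies $r_{k-1}\ge\alpha\chi_0r_*/(1+\rho r_*)=r_*$.

If $\alpha\chi_0\le1$, then $1/r'_{k-1}\ge1/r'_k+\rho(1-\chi_0)$ for $k<\ell$. Both claims now follow from (7). □

## 3 Threshold of the Mutual Information

From now on the channel is the tanh channel.

### 3.1 Criteria for loss and survival

The usual convexity bound on Fisher information gives $Q\le\chi_1r$. To reach $\alpha_{\mathcal G}$, one needs $\chi_0$ in place of $\chi_1$, together with control of the next order in $r$. The following lemma provides both. It adds a second integration by parts to the projection argument used in [2] for Stam's inequality.

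**Lemma 3.1.** *For $0\le m<1$ and $0\le r<\infty$,*

$$Q(m,r)\le r\,\frac{C'(m)+2\sigma_w^2(\chi_1-\chi_0)\,rd}{1+\chi_0rd}.\tag{8}$$

*Proof.* Condition on $V$ and regard $F=f'(H)$ as a function of $G$. Expand it in monic Hermite polynomials as $F=\bar F+\sum_{j\ge1}b_j\mathrm{He}_j(G)$, and let $\psi=\sum_{j\ge1}b_j\mathrm{He}_{j-1}(G)$. Then $\mathbb E[\psi^2|V]\le\operatorname{Var}(F|V)$. Also $\mathbb E[(F-\bar F)\eta(G)|V]=\mathbb E[\psi\,\eta'(G)|V]$ whenever $\eta$ and $\eta'$ are bounded.

For a smooth, compactly supported $g$, integrate by parts twice in $G$ and then in $Z$:

$$\begin{aligned}\mathbb E[Gg(U)|V]&=\sqrt{rd}\;\mathbb E[Fg'(U)|V]\\&=\sqrt{rd}\,\bar F\,\mathbb E[g'(U)|V]+rd\,\mathbb E[\psi Fg''(U)|V]\\&=\mathbb E[Tg(U)|V],\end{aligned}$$

where $T=\sqrt{rd}\,\bar FZ+rd\,\psi F\,(Z^2-1)$. Hence $\mathbb E[G|U,V]=\mathbb E[T|U,V]$. Since $\mathbb E[GT]=0$,

$$dQ\le\min_s\mathbb E\big(sG+(1-s)T\big)^2=\frac{\mathbb ET^2}{1+\mathbb ET^2}.$$

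Finally, $\mathbb E\bar F^2=C'(m)\ge\chi_0$ and $\mathbb E\psi^2\le\chi_1-\chi_0$. Thus

$$\chi_0rd\le\mathbb ET^2\le rd\,C'(m)+2\sigma_w^2(\chi_1-\chi_0)(rd)^2,$$

which gives (8). □

By Lemma 2.2(1), $|\mathcal Ta-\mathcal T\tilde a|\le\theta\sup_{[0,\bar r]}|a-\tilde a|$. So $a_k$ and $\bar a_k$ converge to the same $a_\infty\in\mathcal A$, which satisfies $a_\infty=\mathcal Ta_\infty$. Write $S=S_{a_\infty}$.

A *path* is a bounded sequence $\beta_0,\beta_1,\dots\ge0$, and its *cost* is $\sum_{j\ge0}\theta^jK(\beta_{j+1},\beta_j)$. By Lemma 2.2(1), $a_\infty(\beta)$ is the least cost of a path from $\beta$, and iterating $S$ attains it. The growth of the width therefore acts as a discount factor. The monotonicity arguments used below are borrowed from the theory of non-convex optimal growth [7].

If $r=S(r)$ and $m=m_{a_\infty}(r)$, then Lemma 2.2 gives

$$r=\alpha Q(m,r),\qquad m\le P(m,r),\qquad \gamma\,a_\infty(r)=K(r,r).\tag{9}$$

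**Proposition 3.2.**

*(a) Suppose that $\alpha\chi_0<1$, or that $\alpha\chi_0=1$ and $2\sigma_w^2(\chi_1-\chi_0)<\chi_0^2$. If $S$ has no positive fixed point, then $i_\infty=0$.*

*(b) Suppose that, for some $\beta\in(0,\infty)$, $a_\infty(\beta)$ is strictly less than the infimum of the costs of nonincreasing paths from $\beta$. Then $i_\infty>0$.*

*Proof.* See Appendix C. □

### 3.2 The ordered phase and the edge of chaos

**Theorem 3.3.** *If $q\le1/3$ and $\chi_1\le1$, then $i_\infty>0$ if and only if $\alpha>\alpha_{\mathcal G}$. The hypotheses hold, in particular, whenever $\sigma_w\le1$ and $\sigma_n^2\le0.1$.*

*Proof.* For $\alpha>\alpha_{\mathcal G}$, use (2) and Proposition 2.4. Assume now that $\alpha\chi_0\le1$.

*Step 1: an inequality for tanh.* We claim that

$$\sigma_w^2\Big[\tfrac27\chi_1+2(\chi_1-\chi_0)\Big]<\chi_0^2.\tag{10}$$

With $s_j=\mathbb E\operatorname{sech}^{2j}(\sqrt qZ)$, this reads $\frac{16}7s_2<s_1^2(2+s_1^2)$. Since $\operatorname{sech}^2y\ge e^{-y^2}$,

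$$s_1^2\ge(1+2q)^{-1}\ge3/5.\tag{11}$$

Let $\pi$ be the standard normal law reweighted by $\operatorname{sech}^2(\sqrt qz)$. Integration by parts gives

$$1=\mathbb E_\pi\big[Z\big(Z+2\sqrt q\tanh(\sqrt qZ)\big)\big]\le(1+2q)\,\mathbb E_\pi Z^2.$$

On the other hand, the identity $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4$ gives $\mathbb E_\pi Z^2=1-q(6s_2/s_1-4)$. Together these yield

$$3s_2/s_1-2\le(1+2q)^{-1}\le s_1^2.$$

Therefore $\frac{16}7s_2\le\frac{16}{21}s_1(2+s_1^2)$. Since $s_1\ge\sqrt{3/5}>16/21$, (10) follows.

*Step 2: there is no positive fixed point.* Suppose that $r>0$ and $m$ satisfy (9). On $[0,1]$ one has $m(1-m)\le\frac27(1-m^2/3)$, because $\frac{19}3m^2-7m+2$ has negative discriminant. Hence

$$jm^{j-1}(1-m)\le\tfrac27(jm-m^j)\qquad(j\ge3).$$

Sum this against $w_j$, and then use $\chi_1\le1$, $m\le P(m,r)$ and (3):

$$d\,\big(C'(m)-\chi_0\big)\le\tfrac27\big(\chi_1m-C(m)\big)\le\tfrac27\big(m-C(m)\big)\le\tfrac27\sigma_w^2\chi_1rd^2.$$

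By (10), the numerator in (8) is then less than $\chi_0+\chi_0^2rd$. So $Q(m,r)<\chi_0r$, which contradicts $r=\alpha Q(m,r)$. Proposition 3.2(a) applies, also at $\alpha\chi_0=1$ because of (10), and gives $i_\infty=0$.

*Step 3: the explicit range.* If $\sigma_w\le1$, then $\chi_1\le1$ and

$$\sigma_n^2\ge q-1+s_1\ge q-1+(1+2q)^{-1/2}.$$

The right side increases with $q$ and exceeds $0.1$ at $q=1/3$. □

The theorem covers the pair $(\sigma_w,\sigma_n)=(1,0.1)$ considered in the experiments of [24].

### 3.3 Just beyond the edge of chaos

The hypothesis $\chi_1\le1$ cannot be relaxed by more than a constant multiple of $\nu=\sigma_n^2/q$.

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $q\le1/3$ and $\chi_1\ge1+C_\varepsilon\nu$ imply $\alpha_c-1\le\varepsilon(\alpha_{\mathcal G}-1)$.*

*Proof.* The ratio $\sum_j(j-1)w_j/\tau$ is a continuous function of $q$ alone. It tends to $2$ as $q\to0$, because $(q^{-1/2}\tanh(\sqrt qz)-z)/q\to-z^3/3$ in the Gaussian Sobolev space $H^1$. For $q\le1/3$ it is therefore at most an absolute constant $B$, and

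$$C_\varepsilon\nu\le\chi_1-1\le B\tau.$$

Take $C_\varepsilon\ge4B$, so that $\rho\ge3/4$. By (11) and $\chi_0<1$, we also have $\sigma_w^2\chi_1\le\sigma_w^4\le(5/3)^2<3$.

Since $\alpha_{\mathcal G}-1\ge\tau$, it suffices to prove $i_\infty>0$ for $\alpha=1+\varepsilon\tau$. We apply Proposition 3.2(b) at $\beta=\tau$.

*Nonincreasing paths.* We have $\frac12-C(\frac12)\ge\frac38\tau$. So (4) gives $J(\frac12,\beta)\ge\frac\beta2(\rho-\frac12)$ for $\beta\le\tau$. Choosing $m=\frac12$ in $K$, every nonincreasing path from $\tau$ costs at least

$$\tfrac12\big(\rho-\tfrac12\big)\sum_j\theta^j(\beta_j-\theta\beta_{j+1})\ge\tau/8.$$

*A cheaper path.* Insert the upper bound of (4) in $K$ and maximise over $d\ge0$. This gives

$$K(r,\beta)\le\tfrac12r\nu+\tfrac14\log_+^2(\alpha\chi_1\beta/r).$$

Let $\omega=\log(\alpha\chi_1)\le(B+1)\tau$ and $N=\lceil M/\tau\rceil$, and take $\beta_j=\tau e^{\omega\min(j,N)}$. Since $\gamma\ge\varepsilon\tau/2$, this path costs at most

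$$\frac{\nu\beta_N/2+\theta^N\omega^2/4}{\gamma}\le\frac\nu\varepsilon e^{(B+1)(M+1)}+\frac{(B+1)^2\tau}{2\varepsilon}e^{-\varepsilon M/2}.$$

Recall that $\nu\le B\tau/C_\varepsilon$. Choosing first $M$ and then $C_\varepsilon$ large makes the cost less than $\tau/8$. □

### 3.4 The chaotic phase with small noise

Fix $\sigma_w>1$. As $\sigma_n\to0$, $q$ tends to the positive solution $q_0$ of $q_0=\sigma_w^2\mathbb E\tanh^2(\sqrt{q_0}Z)$. Let $D=\sigma_w^2\operatorname{sech}^4(\sqrt{q_0}Z)$. In this limit $\sum_jw_j=1$, so

$$\chi_0\to(\mathbb E\sqrt D)^2<1,\qquad\chi_1\to\mathbb ED>1.$$

Define $\mu$ on $(0,1)$ parametrically by

$$u=\mathbb E\frac{xD}{1+xD},\qquad\mu(u)=\frac12\log\mathbb E\frac D{1+xD}\qquad(x>0),\tag{12}$$

and let $\lambda(u)=\int_0^u\mu$. The function $\mu$ decreases strictly from $\frac12\log\mathbb ED>0$. The inequality $1+xD\ge2\sqrt{xD}$ gives $\mu(u)\le-\frac12\log(4u)$, and hence $\lambda(u)<0$ for $u>e/4$. So there are unique $0<u_0<u_1<1$ with $\mu(u_0)=0$ and $\lambda(u_1)=0$.

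By [11], $\mu$ is the free Lyapunov spectrum of the noiseless constant-width network. In that language $u_0$ is the fraction of unstable directions and $u_1$ is the Kaplan–Yorke dimension per neuron. The proof uses only (12).

**Theorem 3.5.** *For fixed $\sigma_w>1$,*

$$\lim_{\sigma_n\to0}\,(\alpha_c-1)\log\frac1{\sigma_n}=\kappa:=\int_{u_0}^{u_1}\frac{|\mu(u)|}u\,du\in(0,\infty),$$

*whereas $\alpha_{\mathcal G}\to(\mathbb E\sqrt D)^{-2}>1$.*

The proof is in Appendix A.

## 4 Final Considerations

For $q\le1/3$, the edge of chaos marks where second moments stop deciding the survival of information, up to a window of width $O(\sigma_n^2/q)$ in $\chi_1$. On the ordered side, the bound of [22, 24] already gives the exact growth factor that is needed. For fixed $\sigma_w>1$, it overestimates the required growth $\alpha_c-1$ by a factor of order $\log(1/\sigma_n)$.

Theorem 3.3 concerns the threshold and does not assert that $i_\ell=i^{\mathcal G}_\ell$. The restriction $q\le1/3$ enters it only through (10), and we do not know whether it can be removed. Biases, other input variances, and depths that grow with $n$ are not treated.

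## A Proof of Theorem 3.5

The limit of $\alpha_{\mathcal G}$ was computed in Section 3.4. Let $L=\log(1/\nu)\sim2\log(1/\sigma_n)$. Since $\gamma\sim\alpha-1$ as $\alpha\to1$, it suffices to prove two statements for fixed $b>0$ and all small $\sigma_n$:

- if $b<2\kappa$, then $i_\infty=0$ whenever $0<\gamma\le b/L$;
- if $b>2\kappa$, then $i_\infty>0$ for $\gamma=b/L$.

All limits below are as $\sigma_n\to0$, uniformly over $0<\gamma\le b/L$.

### A.1 The limiting cost of one step

Let $\Phi(x)=\frac12\mathbb E\log(1+xD)$ and $\mathcal K(y)=\sup_{x\ge0}\{\Phi(x)-xy/2\}$. For $y\ge\mathbb ED$, $\mathcal K(y)=0$. For $y=e^{2\mu(u)}$, the supremum is attained at the $x$ of (12), and $d\mathcal K/d\log y=-xy/2=-u/2$. Integrating gives

$$\mathcal K(y)=\int_0^1\big(\mu(u)-\tfrac12\log y\big)_+du=\max_{0\le u<1}\Big\{\lambda(u)-\tfrac u2\log y\Big\}.\tag{13}$$

The maximum is attained at $u$ when $y=e^{2\mu(u)}$. In particular $\mathcal K(1)=\lambda(u_0)=:\lambda_0>0$.

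**Lemma A.1.** *If $\beta\to\infty$ and $r/\beta\to y\in(0,\infty)$, then $\liminf K(r,\beta)\ge\mathcal K(y)$. If also $\beta\nu\to0$, then $K(r,\beta)\to\mathcal K(y)$. Moreover, there is a constant $c_0$ such that, for all small $\sigma_n$ and all finite $\beta>0$ and $r\ge0$,*

$$K(r,\beta)\ge\tfrac12\log\frac\beta{\max(r,1)}-c_0.\tag{14}$$

*Proof.* For $d=x/\beta$,

$$\sqrt\beta\,\big[f(H)-f(\sqrt mV)\big]=\sqrt x\,G\int_0^1f'(\sqrt mV+s\sqrt dG)\,ds.$$

This converges in $L^2$ to $\sqrt x\,G\,\sigma_w\operatorname{sech}^2(\sqrt{q_0}V)$, locally uniformly in $x$. By the continuity estimate (17) below, $J(1-x/\beta,\beta)\to\Phi(x)$ locally uniformly.

For the lower limit, take $d=\nu+x/\beta$ in $K$ and use that $J$ increases with $d$. For the upper limit,

$$K(r,\beta)\le\sup_{0<x\le\beta}\Big\{J(1-x/\beta,\beta)-\frac{\theta r}{2\beta}x\Big\}+\frac{r\nu}2,$$

and (4) confines the supremum to bounded $x$.

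Finally, let $h$ denote differential entropy. The inequality $h(U|V)\ge h(\sqrt\beta f(H)|V)$ gives $J(m,\beta)\ge\frac12\log(\beta d)+\mathbb E\log f'(Z)$, and the last term stays bounded. Taking $d=\nu+\rho/\max(r,1)$ gives (14). □

### A.2 The limiting cost of a descent

Define $\Psi$ on $[0,2\kappa]$ parametrically by

$$t=2\int_u^{u_1}\frac{|\mu(s)|}s\,ds,\qquad\Psi(t)=\lambda(u)\qquad(u_0\le u\le u_1).$$

Then $\Psi$ is $C^1$ with $\Psi'(t)=u/2$, and it increases strictly from $\Psi(0)=0$ to $\Psi(2\kappa)=\lambda_0$. Extend it by zero to $[-\infty,0]$ and put

$$E(r,\beta)=\gamma K(r,\beta)+\theta\,\Psi(\gamma\log r)-\Psi(\gamma\log\beta).$$

Fix $Y>1$. Lemma A.1 and a first-order expansion of $\Psi$ give

$$E(y\beta,\beta)=\gamma\Big[\mathcal K(y)+\tfrac u2\log y-\lambda(u)+o(1)\Big],\qquad u=2\Psi'(\gamma\log\beta),\tag{15}$$

uniformly for $1/Y\le y\le1$ and $L\le\beta\le\min\{1/(L\nu),e^{2\kappa/\gamma}\}$. By (13), the main term in the bracket is nonnegative, and it vanishes at $y=e^{2\mu(u)}$.

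### A.3 Loss of information for $b<2\kappa$

By Lemma 2.1 and (5), the slopes of $a_\infty$ at $r$ are at most $\frac12\min(1,1/r)$. Let $M$ be the maximum of $\gamma a_\infty(r)-\Psi(\gamma\log r)$ over $1\le r\le1/(L\nu)$, attained at $\beta$.

If $\beta\le L$, then $M\le\frac\gamma2(1+\log L)=o(1)$. Otherwise take $r=e^{2\mu(u)}\beta$, with $u$ as in (15). Then $1\le r\le\beta$, and

$$\Psi(\gamma\log\beta)+M=\gamma a_\infty(\beta)\le\gamma K(r,\beta)+\theta\big[\Psi(\gamma\log r)+M\big].$$

Hence $\gamma M\le E(r,\beta)=o(\gamma)$. In both cases $M\le o(1)$. Using the slope bound on $[1/(L\nu),\bar r]$, we obtain

$$\gamma a_\infty(\bar r)\le\Psi(b)+o(1),\qquad\text{where }\Psi(b)<\lambda_0.\tag{16}$$

Suppose that $S$ has a fixed point $r\in(0,\bar r]$ along some sequence $\sigma_n\to0$. By (9), $\gamma a_\infty(r)=K(r,r)$. After passing to a subsequence, there are two cases.

- If $r\to\infty$, then Lemma A.1 gives $\liminf K(r,r)\ge\lambda_0$, which contradicts (16).
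- If $r$ stays bounded, use the lower bound in (4) with a fixed small $d$. Since the limiting correlation map has slope $\mathbb ED>1$ at $1$, this gives $K(r,r)\ge J(1-d,r)-rd/2\ge cr$ for a fixed $c>0$. But $\gamma a_\infty(r)\le\gamma r/2$ and $\gamma\to0$, again a contradiction.

So $S$ has no positive fixed point for small $\sigma_n$. Also $\alpha\chi_0<1$ for small $\sigma_n$, and Proposition 3.2(a) gives $i_\infty=0$.

### A.4 Survival of information for $b>2\kappa$

Let $\gamma=b/L$ and $\beta_*=e^{2\kappa/\gamma}=\nu^{-2\kappa/b}$. For small $\sigma_n$, $L\le\beta_*\le1/(L\nu)$.

Consider a step from $\beta\in[L,\beta_*]$ to $r\le\beta$. If $r\ge\beta/Y$, then $E(r,\beta)\ge-o(\gamma)$ by (15). If $r<\beta/Y$, use (14) and the fact that $\Psi\le\lambda_0$ is $(u_1/2)$-Lipschitz. Once $L\ge Y$, this gives

$$E(r,\beta)\ge\gamma\Big[\tfrac{1-u_1}2\log Y-c_0-\lambda_0\Big],$$

which is nonnegative for a large fixed $Y$.

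Take any nonincreasing path from $\beta_*$. Sum these inequalities with weights $\theta^j$ until the path first falls below $L$, or over all $j$ if it never does. Since $K\ge0$,

$$\gamma\cdot\text{cost}\ge\Psi(2\kappa)-\Psi(\gamma\log L)-o(1)=\lambda_0-o(1).$$

Compare this with the path from $\beta_*$ that is multiplied by $\mathbb ED$ at each step for as long as it stays below $1/(L\nu)$, and is constant afterwards. By Lemma A.1, $K=o(1)$ on each of its $N$ increasing steps and $K=\lambda_0+o(1)$ on each later step. Moreover $\gamma N\to(b-2\kappa)/\log\mathbb ED$. Therefore

$$\gamma a_\infty(\beta_*)\le\lambda_0\exp\Big(-\frac{b-2\kappa}{\log\mathbb ED}\Big)+o(1).$$

For small $\sigma_n$, Proposition 3.2(b) gives $i_\infty>0$. □

## B Proofs Relevant to Section 2

### B.1 Lemma 2.1

The general properties are standard (compare [1]), and we recall the argument. The $r$-derivative is the I-MMSE identity [9], and the estimator $U/\sqrt r$ gives $\rho-P\le1/r$.

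Realise $(\sqrt mV,H)$ as $(B_m,B_1)$ for a Brownian motion $B$. Let $p_m(u)$ be the density of $U$ given $B_m$, and let $p'_m(u)$ be its derivative with respect to $B_m$. Both are martingales in $m$, and $p_m'/p_m=\mathbb E[G|U=u,V]/\sqrt d$. Itô's formula gives

$$-2\partial_mJ=\mathbb E\int\frac{p_m'(u)^2}{p_m(u)}\,du=Q.$$

This is nondecreasing in $m$ because $(s,t)\mapsto s^2/t$ is convex. The other monotonicity claims follow from the tower property, and continuity follows from dominated convergence. Since $G$ is not a function of $(U,V)$, we have $Q<1/d$.

For $r<r'$, realise $U_r$ as a multiple of $U_{r'}$ plus independent Gaussian noise. If $Q(m,r)=Q(m,r')$, then $\mathbb E[G|U_r,V]=\mathbb E[G|U_{r'},V]$. Given $V$, the pair $(U_r,U_{r'})$ has a positive density, so both sides are constant and hence zero. This contradicts $\mathbb E[GU_{r'}]>0$.

In the tanh channel, $\mathbb E\operatorname{Var}(A|V)=\rho-C(m)\le\chi_1d$. The Gaussian maximum-entropy bound then gives the upper bound in (4). Given $V$, the variable $A$ is a $\sigma_w\sqrt d$-Lipschitz function of $G$. Apply Talagrand's inequality $W_2^2(\cdot,\mathcal N(0,1))\le2\,\mathrm{KL}(\cdot\,\|\,\mathcal N(0,1))$ [21] to the law of $G$ given $(U,V)$:

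$$P-C(m)=\mathbb E\big(\mathbb E[A|U,V]-\mathbb E[A|V]\big)^2\le2\sigma_w^2d\,J\le\sigma_w^2\chi_1rd^2.$$

This is (3). Integrating it in $r$ gives the lower bound in (4). □

### B.2 Lemma 2.2

Let $a^*(m)=\sup_{r\ge0}\{a(r)-\frac r2(\rho-m)\}$. It is nonnegative and lower semicontinuous, with $a^*(0)=0$. So the minimisers in (5) form a nonempty compact set.

*Part 1.* This is an instance of Toland duality [23]. Given $r$, choose $m\in[0,\rho]$ such that $(\rho-m)/2$ is a supergradient of $a$ at $r$. Then $r$ attains $a^*(m)$, and the inequality follows. Now let $m$ be optimal and $r=\alpha Q(m,\beta)$. Since $J(\cdot,\beta)$ is concave, $m$ attains $K(r,\beta)$. Hence

$$\mathcal Ta(\beta)=J(m,\beta)+\theta a^*(m)\ge K(r,\beta)+\theta a(r).$$

So equality holds and $r$ attains $a^*(m)$, which is the supergradient claim.

*Part 2.* Add the two optimality inequalities. They show that $J(\cdot,\beta')-J(\cdot,\beta)$ is no larger at $m'$ than at $m$. This function is strictly decreasing by Lemma 2.1.

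*Part 3.* The functions in $\mathcal A$ are uniformly Lipschitz, so $a_j\to a$ locally uniformly. By part 1, $\mathcal Ta_j(\beta_j)\to\mathcal Ta(\beta)$. For optimal points $m_j$ and fixed $r$, pass to the limit in

$$J(m_j,\beta_j)+\theta\big[a_j(r)-\tfrac r2(\rho-m_j)\big]\le\mathcal Ta_j(\beta_j),$$

and then take the supremum over $r$.

*Part 4.* The function $\mathcal Ta$ vanishes at $0$ and is a minimum of concave functions with slopes in $[0,\rho/2]$. For finite $\beta'>\beta$ and $m''=m_a(\beta')$,

$$\tfrac12(\rho-m')(\beta'-\beta)\ge\mathcal Ta(\beta')-\mathcal Ta(\beta)\ge J(m'',\beta')-J(m'',\beta).$$

As $\beta'\downarrow\beta$, parts 2 and 3 give $m''\to m_a(\beta)$. Divide by $\beta'-\beta$ and use $2\partial_rJ=\rho-P$. □

### B.3 Proposition 2.3 for the mutual information

Two published results are used.

*Continuity of entropy.* Let $X,\tilde X\in\mathbb R^N$ have second moments at most $cN$, and let $\mathbf Z$ be standard normal and independent of $(X,\tilde X,\Xi)$. Corollary 4 of [16], applied conditionally on $\Xi$ and followed by Cauchy–Schwarz, gives

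$$|h(X+\mathbf Z\mid\Xi)-h(\tilde X+\mathbf Z\mid\Xi)|\le c'\sqrt{N\,\mathbb E\|X-\tilde X\|^2},\tag{17}$$

where $c'$ depends only on $c$.

*The fixed-depth formula* [4, Theorem 1.1]. Let $X^{(0)}$ have bounded i.i.d. entries that are not almost surely zero. Let $X^{(k)}=\varphi_k(\mathbf W^{(k)}X^{(k-1)},\xi^{(k)})$ coordinatewise. Here each $\varphi_k$ is nonzero, bounded and smooth with bounded derivatives, and the $\xi_i^{(k)}$ are bounded i.i.d. vectors. Suppose that $\mathbb E\|X^{(k)}\|^2/n_k\to\rho$ for each $k$. Then the limits

$$a_k(\beta)=\lim_nn_k^{-1}I\big(X^{(k)};\sqrt\beta X^{(k)}+\mathbf Z\mid\mathcal W\big)$$

exist and satisfy the recursion (5), with $J$ computed for $A=\varphi_k(\sqrt mV+\sqrt{\rho-m}\,G,\xi)$.

To obtain this form from (1.15)–(1.16) of [4], note that the limiting free energy there equals $-\alpha^k(a_k+\frac12)$. Its scalar functions are $\Psi_k=-J-\frac12$ and $\Psi_0(r)=\rho r/2-a_0(r)$. Substitute $y_2=r$ and $z_2=\alpha^{k-1}m/2$. The optimisation over $(z_1,y_1)$ then returns $-\alpha^kJ(m,\beta)$ by convex duality, because $J(\cdot,\beta)$ is concave and nonincreasing by the argument of Section B.1. The normalisation $|X_i^{(0)}|\le1$ of [4] is met by absorbing a scalar into $\varphi_1$.

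*Removing boundedness.* Our network has a Gaussian $X^{(0)}$ and, for $k<\ell$, $\varphi_k=f(z+\xi)$ with $\xi\sim\mathcal N(0,\nu)$. Define also a *linear network* by $\varphi_k=\sqrt{\chi_0}(z+\xi)+\sqrt\tau\zeta$. In both, the last layer has $\varphi_\ell(z)=z$ and $\beta=1/\nu$, which gives the function denoted $J(m,\infty)$.

Truncate the input and the noises at level $M$, and replace $\varphi_k$ by $M\tanh(\varphi_k/M)$. Rescale the input and each $\varphi_k$ by factors tending to one, so that the limiting second moments remain $\rho$. The new maps are uniformly Lipschitz. By induction on $k$, the mean squared change in a coordinate of $X^{(k)}$ tends to zero as $M\to\infty$, uniformly in $n$. By (17), the normalised entropies converge uniformly in $n$, and the scalar functions $J$ converge locally uniformly.

The duality in Lemma 2.2(1) also holds for the truncated models. It writes (5) as $\min_r\{K(r,\beta)+\theta a_{k-1}(r)\}$. Convexity of Fisher information gives $Q\le\beta\operatorname{Lip}(\varphi_k)^2$, so this minimum is attained in a bounded interval independent of $M$. The recursion therefore passes to the limit, and

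$$n_\ell^{-1}\big[h(\mathbf h^{(\ell)}|\mathcal W)-h(\mathbf n^{(\ell)})\big]\to a_\ell(\infty).$$

*Conditioning on the input.* By rotation invariance of $\mathbf W^{(1)}$, the entropy $h(\mathbf h^{(\ell)}|\mathbf x,\mathcal W)$ is unchanged when $\mathbf x$ is replaced by $n^{-1/2}\|\mathbf x\|\mathbf 1$. By (17), replacing this vector by $\sqrt\rho\,\mathbf 1$ changes it by $o(n)$. This deterministic input is allowed in [4] and has initial function $\bar a_0=0$. Hence

$$n_\ell^{-1}\big[h(\mathbf h^{(\ell)}|\mathbf x,\mathcal W)-h(\mathbf n^{(\ell)})\big]\to\bar a_\ell(\infty).$$

Subtracting gives the formula for the mutual information of both networks. □

### B.4 Proposition 2.3 for the Gaussian bound

Given its weights, the linear network is Gaussian, so (2) is an equality for it. It remains to compare its covariances $\tilde{\mathbf\Lambda}_\ell,\tilde{\mathbf\Sigma}_\ell$ with those of the tanh network. This linearisation is the one proposed in [5, 19]. We prove the weak form that is needed.

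Let $g(z)=f(z)-\sqrt{\chi_0}z$, so that $\mathbb Eg(Z)=\mathbb Eg'(Z)=\mathbb E[Zg(Z)]=0$ and $\mathbb Eg(Z)^2=\tau$. Write $\mathbf h=\mathbf h^{(k)}$, and let $\langle\cdot\rangle$ denote expectation given the weights. All means vanish by oddness. Let $(\hat{\mathbf x},\hat{\mathbf h})$ be a second run with the same weights and independent input and noise.

Given the earlier layers of both runs, the pairs $(h_i,\hat h_i)$ are i.i.d. centred Gaussians with a covariance $\mathbf I_2+\Delta$. We claim that $\Delta=O(n^{-1/2})$ in every $L^p$. This holds for $k=1$. It passes to the next layer because $f$ is bounded and, by Gaussian integration by parts, the second moments of $(f(h_i),f(\hat h_i))$ are Lipschitz functions of $\Delta$.

Let $\eta(\Delta)$ be the conditional mean of $g(h_1)g(\hat h_1)$. Both $\eta$ and its gradient vanish at $\Delta=0$, and its second derivatives grow at most polynomially. So $\eta=O(1/n)$ in every $L^p$. Separating diagonal and off-diagonal terms,

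$$\begin{aligned}\mathbb E\|\langle g(\mathbf h)g(\mathbf h)^\top\rangle\|_F^2&=\mathbb E\big(g(\mathbf h)\cdot g(\hat{\mathbf h})\big)^2=n_k\tau^2+o(n),\\ \mathbb E\|\langle g(\mathbf h)\mathbf h^\top\rangle\|_F^2&=\mathbb E\big[(g(\mathbf h)\cdot g(\hat{\mathbf h}))(\mathbf h\cdot\hat{\mathbf h})\big]=o(n)+O(n^2\mathbb E|\eta\Delta_{12}|)=o(n),\\ \mathbb E\|\langle g(\mathbf h)\mathbf x^\top\rangle\|_F^2&=n_k\,\mathbb E[\eta\;\mathbf x\cdot\hat{\mathbf x}]=o(n).\end{aligned}$$

Since $\mathbb E\|g(\mathbf h)\|^2=n_k\tau+o(n)$, the first line gives $\mathbb E\|\langle g(\mathbf h)g(\mathbf h)^\top\rangle-\tau\mathbf I\|_F^2=o(n)$.

The covariances of the two networks thus obey the same recursion, up to errors of mean squared Frobenius norm $o(n)$. The next weight matrix is independent of these errors, and its operator norm has bounded moments. By induction,

$$\mathbb E\|\mathbf\Lambda_\ell-\tilde{\mathbf\Lambda}_\ell\|_F^2+\mathbb E\|\mathbf\Sigma_\ell-\tilde{\mathbf\Sigma}_\ell\|_F^2=o(n).$$

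In both networks $\mathbb E\|\mathbf\Sigma_\ell\|_F^2\le\rho\,\mathbb E\operatorname{tr}\mathbf\Lambda_\ell=O(n)$. So the corresponding matrices in (2) differ by $o(n)$ in expected trace norm. All of them dominate $\nu\mathbf I$, and on such matrices the log-determinant is $\nu^{-1}$-Lipschitz in trace norm. The two Gaussian bounds therefore differ by $o(n)$. □

## C Proof of Proposition 3.2

### C.1 Part (a)

Take the orbits of $(\bar a_k)$, and let $\ell\to\infty$ along a subsequence on which every coordinate converges. Denote the limit by $(m_k,r_k)$. It satisfies (6), and $m_k$ is optimal for $(\bar a_{k-1},r_k)$ by Lemma 2.2(3). By (7), it suffices to show that $r_0=0$.

Let $\beta=\limsup_kr_k$. Choose indices along which $r_{k-1}\to\beta$, $r_k\to\beta'\le\beta$ and $m_k$ converges. Parts 2 and 3 of Lemma 2.2 give $\beta\le S(\beta')\le S(\beta)$. So the nondecreasing map $S$ sends $[\beta,\bar r]$ into itself, and has a fixed point there. By hypothesis, $\beta=0$. Thus $r_k\to0$.

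By (3) and $C(m)\le\rho m$,

$$m_{k+1}\le\rho m_k+\sigma_w^2\chi_1r_k,\tag{18}$$

so $m_k\to0$ as well.

If $\alpha\chi_0<1$, then (8) gives $r_{k-1}\le r_k$ for all large $k$. Since $r_k\to0$, these terms vanish.

Suppose instead that $\alpha\chi_0=1$ and $2\sigma_w^2(\chi_1-\chi_0)<\chi_0^2$. Use $C'(m)\le\chi_0+\chi_1m^2$ and $\nu r_k\le r_k(1-m_k)\le\bar r$ in (8). This gives constants $c_1,c_2>0$ with

$$r_{k-1}\le r_k\exp(c_1m_k^2-c_2r_k).$$

By (18) and Young's convolution inequality,

$$\sum_{k=j}^Nm_k^2\le c_3\Big(1+\sum_{k=j}^Nr_k^2\Big),$$

with $c_3$ independent of $j$ and $N$. Choose $j$ such that $c_1c_3r_k\le c_2$ for all $k\ge j$. Then $r_{j-1}\le e^{c_1c_3}r_N$ for every $N\ge j$, and hence $r_{j-1}=0$.

In both cases some $r_k$ is zero. Since $Q(m,0)=0$, (6) gives $r_0=0$. □

### C.2 Part (b)

Suppose that $S_{a_k}(\beta)\to r\le\beta$ along a subsequence. By Lemma 2.2(3), $r=\alpha Q(m,\beta)$ for some $m$ optimal for $(a_\infty,\beta)$. Hence $a_\infty(\beta)=K(r,\beta)+\theta a_\infty(r)$.

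If $r=\beta$, the constant path has cost $a_\infty(\beta)$. If $r<\beta$, Lemma 2.2(2) gives $S(r)\le r$, so the path $\beta,r,S(r),S^2(r),\dots$ is nonincreasing and has cost $a_\infty(\beta)$. Both contradict the hypothesis.

Therefore $S_{a_k}(\beta)>\beta$ for all $k\ge k_0$, with $k_0$ independent of $\ell$. Since each $S_{a_k}$ is nondecreasing and $r_\ell=\infty$, the orbit of $(a_k)$ satisfies $r_k>\beta$ for $k_0\le k\le\ell$. In each of the remaining $k_0$ steps, $r_{k-1}\ge\alpha Q(0,r_k)$. So $r_0$ is bounded below by a positive constant independent of $\ell$, and (7) gives $i_\infty>0$. □
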